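# A constant bound on the regularized Lagrangian duality gap for quadratic optimization on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of an arbitrary quadratic function subject to the flow equations of a planar network and to separable convex quadratic constraints that bound the feasible set. Assuming a Slater point of margin σ, we prove that the gap of the regularized Lagrangian dual, in which the equations are not relaxed, is at most $K\sigma^{-2}$ times the range of the objective. The constant $K$ is absolute. For concave objectives the bound is multiplicative, relative to the value at the Slater point. The bounds previously available in the presence of such equations grow logarithmically with the size of the problem. The proof rests on a Gaussian inequality for planar graphs. This inequality also shows that the transportation cost spaces of all planar graphs, and of the plane, have cotype 2 with a uniform constant.

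**Keywords** Nonconvex quadratic optimization · Regularized Lagrangian · Duality gap · Planar networks · Grothendieck inequality · Cotype

**Mathematics Subject Classification** 90C20 · 90C26 · 90C35 · 46B07

## 1 Introduction

Our model problem is

$$(QP)\quad \min\ f(x)=x^TAx+2a^Tx+\alpha\quad\text{s.t.}\quad g_i(x)=x^TB_ix+2b_i^Tx+\beta_i\le0\ \ (1\le i\le m),\quad Hx=d.$$

Its regularized Lagrangian dual [9,10] is

$$(DP)\quad \sup_{\lambda\in\mathbb R^m_+}\ \inf_{Hx=d}\Big\{f(x)+\sum_i\lambda_ig_i(x)\Big\}.$$

Jeyakumar and Li [10] showed that, for one inequality constraint, the Slater condition gives $v(QP)=v(DP)$ for every objective, whatever the equations are. With many inequalities a gap is unavoidable. The question then is whether the gap stays under control for every objective.

Without equations it does, provided that the constraints are centred, separable and convex. This is the content of the theorems of Nesterov [13] and Ye [19]. Equations change the picture. For a box cut by homogeneous linear equations, Nesterov [14] obtained a factor of order $\log n$. Nemirovski, Roos and Terlaky [12] obtained $\log m$ for concentric ellipsoids and showed that this order is sharp. A constant bound must therefore use the structure of $H$.

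It must also use the regularized dual. For

$$\min\{-(x_1+x_2)^2 : x_1^2\le1,\ x_2^2\le1,\ x_1+x_2=0\}$$

the objective vanishes on the feasible set, while the standard Lagrangian dual has value $-4$.

This paper makes two contributions. The first is a constant bound (Theorem 5.1) when $H$ is the incidence matrix of a planar network. We assume that the $B_i$ are diagonal and positive semidefinite, that the feasible set is bounded, and that there is a Slater point with a fixed margin. The objective may be dense and indefinite, and there is no restriction on the size of the network or on the ratios of its capacities.

The second is the inequality behind this bound (Theorem 4.1), which implies that transportation cost spaces over planar graphs have cotype 2. The study of the cotype of transportation cost spaces goes back to Bourgain [3]. Over the plane the space does not embed in $L_1$ [11]. The closest results that we know prove cotype 2 for diamond graphs [7], and for Laakso graphs and a related class of series–parallel graphs [6].

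Our approach is to draw the network in equilibrium, following Tutte [17]. Its energy then becomes that of a linearized Monge–Ampère operator. Such operators have a regularity theory under doubling assumptions [4], but no doubling is available here. Sections 2 and 3 construct a multiscale decomposition that needs none. Section 4 combines it with a stopping rule, in the spirit of [1], and with the matrix Carleson embedding theorem of Culiuc and Treil [5]. Section 5 passes from a Gaussian inequality to a Grothendieck-type inequality, along lines familiar from Bourgain [2] and Pisier [15]. We do not estimate the constants.

## 2 Sections of convex functions and Poincaré inequalities

Let $\mathbb B$ be the closed unit disc. Discs and ellipses are dilated about their centres. We write $\lesssim$ for an inequality up to an absolute constant.

Let $\Phi$ be a smooth function on $\mathbb R^2$ whose Hessian lies between two positive multiples of the identity. **No constant below depends on these multiples.** Put

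$$\mathcal A=\begin{pmatrix}\Phi_{22}&-\Phi_{12}\\-\Phi_{12}&\Phi_{11}\end{pmatrix},\qquad \Gamma(u,v)=\nabla u^T\mathcal A\nabla v,\qquad Lu=\operatorname{div}(\mathcal A\nabla u).$$

The rows of $\mathcal A$ are divergence free, so $Lu=\operatorname{tr}(\mathcal AD^2u)$. Write $\Gamma(u)=\Gamma(u,u)$, $E(u;Y)=\int_Y\Gamma(u)$ and $E(u)=E(u;\mathbb R^2)$. The inequalities of this section are proved for locally Lipschitz functions and extend to $H^1_{\rm loc}$ by density.

### 2.1 Sections

Let $\varphi_x(y)=\Phi(x+y)-\Phi(x)-\nabla\Phi(x)^Ty$. The *section* at $x$ of *level* $h>0$ is

$$M(x,h)=\{y:\varphi_x(y)\le h,\ \varphi_x(-y)\le h\},$$

and its *core* is $x+\frac12M(x,h)$. The next lemma is the usual nesting property of Macbeath regions [8].

**Lemma 2.1** *If $z$ lies in the core of $M=M(x,h)$, then $\frac14M\subset M(z,h)\subset4M$. Hence, if two cores meet, the section of lower level is contained in 16 times the other.*

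*Proof* Take $x=0$ and $\varphi=\varphi_0$. Then $\varphi(\pm z)\le h/2$, and

$$\varphi_z(y)+\varphi_z(-y)=\varphi(z+y)+\varphi(z-y)-2\varphi(z).$$

For $y\in\frac12M$ this is at most $2h$, so $y/2\in M(z,h)$. For $y\in M(z,h)$ it gives $\varphi(z\pm y)\le3h$. Averaging with $-z$ gives $\varphi(\pm y/2)\le2h$, so $y/4\in M$. □

The *length* of $M=M(x,h)$ is $a=\max_My_1$. Choose a *slope* $\kappa$ with $(a,\kappa a)\in M$. The *width* of $M$ is $t=\max\{s:se_2\in M\}$, and its *mass* is $\mu=h/t$. Length, width and mass are continuous in $(x,h)$ and increase with $h$. Put

$$\ell(x+y)=(y_2-\kappa y_1)/t,\qquad m_M=a^{-2}\Gamma(x_1)+\Gamma(\ell).$$

To *normalize* $M$ is to use the coordinates $(y_1/a,\ell)$ and the function $\varphi=\varphi_x/h$. This multiplies all energies by $a/\mu$ and turns $m_M$ into $\operatorname{tr}\mathcal A$. After normalization, $M$ contains $\pm e_1,\pm e_2$ and lies in $[-1,1]\times[-2,2]$. Convexity then gives $|\partial_i\varphi|\le2$ on the core. In the original coordinates,

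$$|\Phi_2-\Phi_2(x)|\le2\mu\ \text{ on the core},\qquad \int_{\rm core}m_M\lesssim\mu/a,\tag{2.1}$$

where the second bound follows from the divergence theorem.

**Lemma 2.2** *There is an absolute constant $C_1$ such that, for every section $M=M(x,h)$ and every $u$, some $c\in\mathbb R$ satisfies*

$$\int_{\rm core}(u-c)^2m_M\lesssim E(u;x+C_1M).$$

*If $u(x+y)=0$ whenever $|y_1|\ge a/2$, one can take $c=0$.*

*Proof* Normalize $M$, and let $U\ge0$ be the Legendre transform of $\varphi$. Then $U(p)\ge\max_i|p_i|-1$.

Let $K=\{\varphi\le1\}$. For $p$ in the polar $K^\circ$ we have $p^Ty\le\max(1,\varphi(y))$, so $U(p)\le1$. Since $K\cap(-K)\subset3\mathbb B$, the polar has width at least $1/3$ in every direction. By Blaschke's inradius theorem there is a disc $D\subset[-1,1]^2$ of radius $1/9$ on which $U\le1$. Hence $|\nabla U|\le18$ on $\frac12D$.

Substitute $y=\nabla U(p)$ and put $\tilde u=u\circ\nabla U$. The measure $\operatorname{tr}\mathcal A\,dy$ becomes $\Delta U\,dp$. The measure $\Gamma(u)\,dy$ becomes $G\,dp$, where $G=\nabla u^TD^2U\nabla u$. For a segment $[p,p']$ with unit direction $e$, the Cauchy–Schwarz inequality gives

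$$|\tilde u(p)-\tilde u(p')|^2\le|\partial_eU(p)-\partial_eU(p')|\int_{[p,p']}G.\tag{2.2}$$

Suppose that $p'\in\frac12D$ and $|\nabla U(p)^T(p-p')|\le C$. For $p_s=(1-s)p+sp'$ and any unit vector $e'$,

$$U(p_s)\ge U(p)-Cs,\qquad U(p_s+se'/18)\le U(p)+s.$$

Thus $|\nabla U|\le18(1+C)$ on $[p,p']$. This applies to every $p\in Q:=\nabla\varphi(\frac12M)$. All the segments used below therefore lie in $\Omega=\{|\nabla U|\le C'\}$, with $C'$ absolute.

Let $c$ be the mean of $\tilde u$ on $\frac12D$. Integrating (2.2) over pairs of points gives $\int_{D/2}(\tilde u-c)^2\lesssim\int_\Omega G$. If a line $l$ meets $\frac14D$ and $p\in l\cap Q$, then

$$(\tilde u(p)-c)^2\lesssim\int_{l\cap\Omega}G+\int_{l\cap D/2}(\tilde u-c)^2 .$$

Multiply by $\partial_e^2U(p)$, where $e$ is the direction of $l$. This factor has bounded integral over $l\cap Q$. Integrate over $p$, over parallel lines and over directions. For each $p\in Q$, the directions of the lines through $p$ that meet $\frac14D$ contain an arc of length $\gtrsim1$. The integral of $\partial_e^2U(p)$ over that arc is $\gtrsim\Delta U(p)$. This proves the first assertion.

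For the second, let $p'\in\frac12D$. If $|\partial_1U(p')|\ge\frac12$, then $\tilde u(p')=0$. Otherwise move from $p'$ in the direction $e_1$ to the point $p$ where $\partial_1U=\frac12$. The lower bound on $U$ gives $p_1\le5$, so the segment again lies in $\Omega$. Since $\tilde u(p)=0$, integrating (2.2) over $p'$ yields $c^2\lesssim\int_\Omega G$. □

The pair $(x_1,\Phi_2)$ is a global coordinate system, and $dx_1\,d\Phi_2=\Gamma(x_1)\,dx$. The derivative $u'$ of $u$ with respect to $x_1$ along a level curve of $\Phi_2$ equals $(\mathcal A\nabla u)_1/\mathcal A_{11}$. Hence

$$(u')^2\,dx_1\,d\Phi_2\le\Gamma(u)\,dx.\tag{2.3}$$

Fix $a_*>0$. For $q\in\mathbb R$, take the section of length $a_*$ at the point of the axis $x_1=0$ where $\Phi_2=q$, and let $\mu(q)$ be its mass.

**Lemma 2.3** *There are an absolute constant $C_2\ge1$ and an increasing sequence $(q_k)_{k\in\mathbb Z}$, unbounded in both directions, with the following properties. With $\mu_k=\mu(q_k)$, the intervals $[q_k-3\mu_k,q_k+3\mu_k]$ are disjoint. With*

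$$I_k=[q_k-2\mu_k,\ q_{k+1}+2\mu_{k+1}],\qquad \Sigma=\{|x_1|\le C_2a_*\},$$

*every $u$ admits constants $c_k$ such that*

$$\sum_k\int_{I_k}\ \sup_{\Sigma\cap\{\Phi_2=q\}}|u-c_k|^2\,dq\lesssim a_*E(u;\Sigma).$$

*Proof* We first claim the following. If $\mu>4r$ on $[q-2r,q+2r]$ and $J=[q-r,q+r]$, then some $c$ satisfies

$$\int_J\ \sup_{\Sigma\cap\{\Phi_2=q'\}}|u-c|^2\,dq'\lesssim a_*E(u;\Sigma\cap\{\Phi_2\in J\}).\tag{2.4}$$

Let the part of the axis where $|\Phi_2-q|\le2r$ have midpoint $x$ and length $2b$. The section $M(x,4rb)$ has width between $b$ and $3b$, so its mass lies in $[4r/3,4r]$. By monotonicity its length is at most $a_*$.

Normalize this section, and let $p^\pm$ be the gradients of $\varphi$ at the ends of the axis segment. Then $|p_2^\pm|\le3$, $p_2^+-p_2^-\ge1$ and $U(p^\pm)\le3$. It follows that $|p_1^\pm|\le4$. We have $0\le U\le3$ on $\frac{19}{20}[p^-,p^+]+\{p/20:p\in D\}$. Consequently $\nabla U$ is bounded on a parallelogram of horizontal width $\gtrsim1$ whose $p_2$-range is the middle half of $[p_2^-,p_2^+]$. This range corresponds to $J$, and the parallelogram corresponds to a subset of $\Sigma$ if $C_2$ is large.

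By Fubini's theorem and (2.2), on some segment crossing the parallelogram from bottom to top, the squared oscillation of $\tilde u$ is

$$\lesssim(a_*/r)\,E(u;\Sigma\cap\{\Phi_2\in J\}).$$

The corresponding curve meets every level curve $\Phi_2=q'$ with $q'\in J$. Now (2.3) gives (2.4).

Call $q$ *minimal* if $\mu(q')\ge\mu(q)/2$ whenever $|q'-q|\le6\mu(q)$. The function $\mu$ is bounded above and away from zero. By repeated halving, every $q$ has a minimal point $q^*$ with $\mu(q^*)\le\mu(q)$ and $|q-q^*|\le12\mu(q)$.

Let $\{q_k\}$ be a maximal set of minimal points for which the intervals $[q_k-3\mu_k,q_k+3\mu_k]$ are disjoint. The interval of $q^*$ meets that of some $q_k$, and minimality of $q_k$ gives $\mu_k\le2\mu(q^*)$. So every $q$ is within $21\mu(q)$ of the sequence. Using minimality near $q_k$ and $q_{k+1}$, and this bound elsewhere, we obtain

$$\mu(q)\ge\operatorname{dist}(q,\partial I_k)/28\qquad(q\in I_k).$$

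Thus (2.4) applies with $r=\operatorname{dist}(q,\partial I_k)/200$. Starting from the midpoint, cover the interior of $I_k$ by a chain $(J_n)_{n\in\mathbb Z}$ of such intervals, each centred at an endpoint of the preceding one. They have bounded overlap, and $|J_n|$ decays geometrically in $|n|$. Their constants $c^{(n)}$ satisfy

$$\sum_n|J_n|\,|c^{(n)}-c^{(0)}|^2\lesssim\sum_n|J_n|\,|c^{(n+1)}-c^{(n)}|^2\lesssim a_*E(u;\Sigma\cap\{\Phi_2\in I_k\}),$$

where the first step is the discrete Hardy inequality. Take $c_k=c^{(0)}$ and sum over $k$. □

### 2.2 Subdivision of tiles

Let $R$ be large and $\varepsilon$ small. A *tile* is an ellipse $S=y+\varepsilon T\mathbb B$, with $T$ linear, together with a section $M$ such that:

- $\frac12T\mathbb B\subset M\subset3T\mathbb B$;
- the ellipse $S^*:=2RS$ lies in the core of $M$.

Its level $h_S$ is the level of $M$. We put $m_S=\Gamma(z_1)+\Gamma(z_2)$, where $z_1,z_2$ are affine coordinates in which $S$ is the unit disc.

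**Theorem 2.1** (Subdivision Theorem) *There are absolute constants $R,C_0$ such that, for all sufficiently small $\varepsilon$, each tile $P$ has a finite family $\mathcal C(P)$ of tiles with the following properties. The members that meet $P$ are called its children.*

(i) *The ellipses $\frac12S$ cover $3P$. Each $S^*$ lies in $4P$, and in $2P$ if $S$ is a child. No point lies in more than $C_0$ of the $S^*$. If $S^*$ meets $S'^*$, then $S$ lies in a translate of $\frac R2S'$.*

(ii) *In coordinates where $P=\mathbb B$, the section of each $S$ is contained in $C_0\mathbb B$ but not in $\mathbb B$.*

(iii) *If $u$ is supported in $3P$, then $\sum_{S\in\mathcal C(P)}\int_{S^*}u^2m_S\le C_\varepsilon E(u)$.*

(iv) *For every $u$, $\ \sum_{S\text{ child}}\min_c\int_S(u-c)^2m_S\le C_\varepsilon E(u;RP)$.*

*Here $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof* Take $P=\mathbb B$. Let $M_0$ be the section at $0$ of inradius 12, and rotate so that $M_0\subset\{|y_2|\le12\}$. Let $a_1$ be a large absolute constant, and put $a_2=100a_1$ and $a_3=32C_2a_2$.

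*Case 1: $M_0$ has length at most $4a_3$.* Cover $3\mathbb B$ by a grid of tiles with section $M_0$. Then (i) and (ii) are clear, and (iv) follows from Lemma 2.2. For (iii), the identity $2\int u^2\operatorname{tr}\mathcal A=\int u^2L|x|^2$ and an integration by parts give $\int u^2\operatorname{tr}\mathcal A\lesssim E(u)$.

*Case 2: $M_0$ has length greater than $4a_3$.*

*Construction.* Let $t_0(s)$ be the width of the section of length $a_1$ at $(0,s)$. Put

$$\tau(s)=\max_{s'}\{t_0(s')/4-|s-s'|\}.$$

This function is 1-Lipschitz. Let $N(s)$ be the section at $(0,s)$ of width $\max(t_0(s),\tau(s))\in[\tau(s),4\tau(s)]$. Its length is at least $a_1$. By Lemma 2.1, applied to the section at the maximizing $s'$, its length is at most $4a_1$.

Choose $(s_j)_{j\in\mathbb Z}$ with $s_{j+1}=s_j+\tau_j/20$, where $\tau_j=\tau(s_j)$. Let $N_j=N(s_j)$ have slope $\kappa_j$ and centre line $\lambda_j(x_1)=s_j+\kappa_jx_1$. Then

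$$|\kappa_{j+1}-\kappa_j|\lesssim\tau_j/a_1.\tag{2.5}$$

Indeed, this is immediate if the two centre lines do not cross in $|x_1|\le a_1/2$. If they do, the cores meet, and Lemma 2.1 gives it.

For large $a_1$ and $|x_1|\le5$, it follows that $|\lambda_j-\lambda_i|$ lies between $\frac12|s_j-s_i|$ and $\frac32|s_j-s_i|$. In particular, every $x$ with $|x_1|\le5$ has an index $j(x)$ with $|x_2-\lambda_{j(x)}|\le\tau_{j(x)}/20$.

The band $T_j=\{|x_1|\le5,\ |x_2-\lambda_j|\le\tau_j/8\}$ lies in the core of $N_j$. If $T_i$ meets $T_j$, then $\tau_i/\tau_j\le5/3$ and $|i-j|\lesssim1$. By (2.5), $N_i$ and $N_j$ are then comparable. If $T_j$ meets $4\mathbb B$, then Lemma 2.1 and a comparison of lengths give $N_j\subset16M_0$, so $N_j$ has bounded diameter.

Cover each set $3\mathbb B\cap\{|x_2-\lambda_j|\le\tau_j/20\}$ by a grid of tiles with section $N_j$. For small $\varepsilon$ these tiles satisfy $S^*\subset T_j$, and (i) and (ii) hold. In the rest of the proof, implied constants may depend on $\varepsilon$.

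*Proof of* (iii). We use an absorption device of Wannebo [18]. Put $m'=\sum_j1_{T_j}m_{N_j}$. A partition of unity gives a smooth function $\hat\tau$ on $3\mathbb B$, comparable to $\tau_j$ on $T_j$, with $\Gamma(\log\hat\tau)\lesssim m'$. Lemma 2.2 gives

$$\int_{T_j}u^2m_{N_j}\lesssim E(u;\{|x_2-\lambda_j|\le C\tau_j\}).$$

Fix $x\in3\mathbb B$. If $|x_2-\lambda_j|\le C\tau_j$, the Lipschitz property of $\tau$ gives $\tau_{j(x)}\lesssim\tau_j$ and $|s_j-s_{j(x)}|\lesssim\tau_j$. So boundedly many such $\tau_j$ lie in each dyadic range. Summing with the weights $\tau_j^{-2\delta}$, where $0<\delta<1$, we get

$$\int u^2\hat\tau^{-2\delta}m'\lesssim\delta^{-1}\int\hat\tau^{-2\delta}\Gamma(u).$$

Replacing $u$ by $\hat\tau^\delta u$ gives $\int u^2m'\lesssim\delta^{-1}E(u)+\delta\int u^2m'$. A small $\delta$ proves (iii).

*Proof of* (iv). Write $E_0=E(u;R\mathbb B)$. We shall apply Lemma 2.3 with $a_*=a_2$.

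First we localize. The sections of length $a_3$ at $(0,\pm6)$ lie in $4M_0$, by Lemma 2.1. Within $\Sigma$ their centre lines therefore stay in $\{|x_2|\ge4.5\}$. Keep $u$ between these lines. Across the adjacent outer bands $0\le\pm\ell\le\frac14$, interpolate between $u$ and the constants of Lemma 2.2, and use those constants beyond the bands. For a suitable absolute $R$, the new function equals $u$ on $4\mathbb B$ and has energy $\lesssim E_0$ on $\Sigma$. We still call it $u$.

Take $q_k$ and $c_k$ from Lemma 2.3. Let $\ell_k$ be the transverse coordinate of the section of length $a_2$ belonging to $q_k$. By (2.1), the bands $\{|x_1|\le5,\ |\ell_k|\le\frac13\}$ are disjoint and ordered. Since $|I_{k-1}\cap I_k|=4\mu_k$,

$$\sum_k\mu_k(c_k-c_{k-1})^2\lesssim E_0.$$

On $\{|x_1|\le5\}$ define $v^\pm$ to pass linearly from $c_{k-1}$ to $c_k$ across $\{\frac18\le\pm\ell_k\le\frac14\}$, and to be constant between these bands. Wherever $c_k$ enters this definition, we have $\Phi_2\in I_k$. By (2.1) and Lemma 2.3,

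$$\int_{|x_1|\le5}\big[\Gamma(v^\pm)+(u-v^\pm)^2\,\Gamma(x_1)\big]\lesssim E_0.$$

Multiply $u-v^\pm$ by a cutoff in $x_1$ and apply the second part of Lemma 2.2 to $M_0$. This controls the remaining direction, so

$$\int_{3\mathbb B}(u-v^\pm)^2\operatorname{tr}\mathcal A\lesssim E_0.$$

Now (iii), applied with a cutoff equal to 1 on $2\mathbb B$, gives $\sum_{S\text{ child}}\int_S(u-v^\pm)^2m_S\lesssim E_0$.

Finally, suppose that a child $S$ meets $\{|\ell_k|\le\frac14\}$. Since $a_2>64a_1$, Lemma 2.1 shows that its section lies in 16 times the section belonging to $q_k$. Thus $\ell_k$ varies by $O(\varepsilon)$ on $S$. Hence on each child at least one of $v^+,v^-$ is constant, and (iv) follows. □

## 3 A multiscale decomposition

Starting from a root tile $S_0$, take children repeatedly. This gives a tree of tiles. Write $|S|$ for the depth of $S$ and $S^k$ for its $k$th ancestor. The members of $\mathcal C(P)$ that are not children are called *auxiliary*. Sums run over the tree unless stated otherwise.

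Each $S\in\mathcal C(P)$ lies in a translate of $\rho P$, where $\rho=2C_0\varepsilon$. The proof of Lemma 3.1 fixes $\varepsilon$ as a small absolute constant.

Fix smooth functions $\eta$ and $\Upsilon$ with $1_{\mathbb B/2}\le\eta\le1_{\mathbb B}$, $\Upsilon(t)\ge\max(t,\frac12)$, and $\Upsilon(t)=t$ for $t\ge1$. Let $\eta_S$ be $\eta$ in the coordinates of $S$. For the root put $\vartheta=\eta_{S_0}$, $\pi=\vartheta^6$ and $\bar\pi=1$. For $S\in\mathcal C(P)$ put

$$\vartheta_S=\eta_S\,\Upsilon\Big(\sum_{S'\in\mathcal C(P)}\eta_{S'}^6\Big)^{-1/6},\qquad\pi_S=\pi_P\vartheta_S^6,\qquad\bar\pi_S=\pi_P+\rho\bar\pi_P.$$

The functions $\vartheta_S^6$ sum to 1 on $3P$, and the $\pi_S$ of the children sum to $\pi_P$. Define

$$w_S=\sup_{S^*}\bar\pi_S,\qquad \omega_S=w_S\int_Sm_S.$$

Finally, put $\hat w_S=w_P$ for $S\in\mathcal C(P)$, and $\hat w_{S_0}=1$. Note that $w_S\le2\hat w_S$.

**Lemma 3.1**

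(a) *On $S^*$ we have $w_S\lesssim\bar\pi_S$. In the coordinates of $S$,*

$$\pi_S+|\nabla\pi_S|+|D^2\pi_S|+|\nabla\pi_S|^2/\pi_S\lesssim w_S.$$

(b) *For all $T$ and $k$, $\ \sum_{S^k=T}w_S1_{S^*}\lesssim w_T$.*

(c) *For each $x$, the tiles with $x\in S^*$, auxiliary ones included, have integer indices $\iota_S$ such that $\sum_{\iota_S=n}\hat w_S\lesssim1$ for every $n$. If $h_S\le h_T$, then $\iota_S\ge\iota_T$ and $m_T(x)\lesssim4^{\iota_T-\iota_S}m_S(x)$.*

*Proof* (a) We have $\pi_S=\prod_j\vartheta_{S^j}^6$ and $\bar\pi_S=\sum_{j=0}^{|S|}\rho^j\pi_{S^{j+1}}$, where $\pi=1$ above the root. In the coordinates of $S$, the first and second derivatives of $\vartheta_{S^j}$ are $O(\rho^j)$ and $O(\rho^{2j})$. The product rule gives the derivative bounds. For $x,y\in S^*$, telescoping the product gives

$$\pi_{S^k}(y)\le\pi_{S^k}(x)+C\sum_{j\ge k}\rho^j\pi_{S^{j+1}}(x).$$

Hence $\bar\pi_S(y)\lesssim\bar\pi_S(x)$.

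(b) This follows from (a), by iterating

$$\sum_{S\text{ child of }P}\bar\pi_S1_{S^*}\le C_0(\pi_P+\rho\bar\pi_P)1_{P^*}.\tag{3.1}$$

(c) Let $h_0=h_{S_0}$, and let $h_{n+1}$ be the largest $h$ with $M(x,h)\subset\frac12M(x,h_n)$. Put $\iota_S=n$ if $h_{n+1}<h_S\le h_n$. By Lemma 2.1, $S$ is comparable to a translate of $\varepsilon M(x,h_S)$. This gives the comparison of $m_T$ with $m_S$.

By Theorem 2.1(ii), every $S\in\mathcal C(P)$ with $x\in S^*$ satisfies $1\le\iota_S-\iota_P\le J$, where $J=O(\log(1/\varepsilon))$. In particular $\sum_{\iota_S=n}\pi_S(x)\le1$. By (3.1), the sums $b_n=\sum_{\iota_S=n}\bar\pi_S(x)$ satisfy

$$b_n\le1+C_0\sum_{j=1}^J(1+\rho b_{n-j}).$$

Choose $\varepsilon$ so that $C_0J\rho\le\frac14$. Then $b_n\lesssim1$, and the bound for $\hat w$ follows from (a). □

For $\psi\in H^2$ supported in $S$, put

$$\|\psi\|_S^2=w_S^{-1}\int\big(\psi^2m_S+(L\psi)^2/m_S\big).$$

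Any finite family of such functions satisfies

$$E\Big(\sum_S\psi_S\Big)\lesssim\sum_S\|\psi_S\|_S^2.\tag{3.2}$$

To see this, bound the left side by $2\sum_{h_S\le h_T}\int|\psi_S||L\psi_T|$. By Lemma 3.1(c), the integrand is at most a constant times

$$2^{-|\iota_S-\iota_T|}\sqrt{w_Sw_T}\cdot|\psi_S|\sqrt{m_S/w_S}\cdot|L\psi_T|/\sqrt{m_Tw_T}.$$

Schur's test at each point, with weights $\sqrt{w_S}$, gives (3.2).

**Theorem 3.1** *Let $u\in C_c^\infty$ be supported in $\frac12S_0$, with $\int u^2m_{S_0}\le E(u)$. For each $n\ge1$ there are decompositions*

$$u=\sum_Sx_S\pi_S+e+\varrho,\qquad\sum_Sx_S^2\,\omega_S\le C(n)E(u),\qquad E(e)\lesssim E(u)/n,$$

*in which the sum is finite, $e$ is supported in $S_0$, and $\|\varrho\|_{L_2}$ is arbitrarily small. The constant $C(n)$ depends only on $n$.*

*Proof* We may assume that $E(u)=1$.

*Step 1: residuals.* List all tiles, auxiliary ones included, by nonincreasing level. Only finitely many lie above any positive level. Let $V_S$ be the sum of $\hat w_T1_{T^*}m_T$ over the list up to and including $S$. By Lemma 3.1(c), $V_S\lesssim m_S$ on $S^*$.

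Let $r_S$ minimize $E(u-r)+\int V_Sr^2$ over $H^1_0$ of a large fixed disc. The minimum is at most 1. Passing to $S$ from its predecessor in the list raises the minimum by at least $\hat w_S\int_{S^*}r_S^2m_S$. Therefore

$$\sum_{\text{all tiles}}\hat w_S\int_{S^*}r_S^2m_S\le1,\qquad L(u-r_S)=-V_Sr_S.\tag{3.3}$$

Put $d_{S,n}=r_{S^n}-r_S$, where $r_{S^n}=u$ if $n>|S|$. By (3.3) and Lemma 3.1(b),

$$\sum_Sw_S\int_{S^*}(Ld_{S,n})^2/m_S\lesssim1\quad\text{uniformly in }n.\tag{3.4}$$

We shall estimate

$$X_n=\sum_S\int\pi_S\Gamma(d_{S,n}),\qquad Y_n=\sum_S\int_{RS}\bar\pi_S\Gamma(d_{S,n}),\qquad Z_n=\sum_Sw_S\int_{S^*}d_{S,n}^2m_S.$$

We repeatedly use the identity

$$E(\zeta v)=\int v^2\Gamma(\zeta)-\int\zeta^2vLv,\tag{3.5}$$

valid for any cutoff $\zeta$.

*Step 2: $Z_1+Y_1\lesssim1$.* Fix $P$, and put

$$\beta_P=\int_{P^*}r_P^2m_P+\sum_{S\in\mathcal C(P)}\int_{S^*}r_S^2m_S,\qquad m'=\sum_{S\in\mathcal C(P)}1_{S^*}m_S.$$

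By (3.3), $\sum_P w_P\beta_P\lesssim1$. On $3P$ define

$$v=\sum_{S\in\mathcal C(P)}\vartheta_S^6(r_P-r_S).$$

If $S,S'\in\mathcal C(P)$ meet, then $2S\subset S'^*$, and (3.3) and (3.5) give

$$E(r_S-r_{S'};S)\lesssim\int_{2S}(r_S^2+r_{S'}^2)m'.$$

Because the $\vartheta_S^6$ sum to 1, the terms of $Lv$ that contain their derivatives can be written using only the differences $r_S-r_{S'}$. Hence

$$\int_{3P}\big((Lv)^2/m'+v^2m_P\big)\lesssim\beta_P.$$

Let $\zeta$ be a cutoff between $2P$ and $3P$. Theorem 2.1(iii) and (3.5) give

$$\int\zeta^2v^2m'\lesssim\beta_P+\beta_P^{1/2}\Big(\int\zeta^2v^2m'\Big)^{1/2}.$$

Thus $\int_{2P}v^2m'\lesssim\beta_P$, and so $\int_{2P}r_P^2m'\lesssim\beta_P$. The term of the root is bounded by the hypothesis on $u$. This proves $Z_1\lesssim1$. Then (3.4) and (3.5) give $Y_1\lesssim1$.

*Step 3: $Y_n\lesssim n$ and $Z_n\le C(n)$.* With $d=d_{S,n}$,

$$\Gamma(d)=\Gamma(r_{S^n})-\Gamma(r_S)-2\Gamma(r_S,d).$$

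Integration by parts and Lemma 3.1(a) give

$$\Big|\int\pi_S\Gamma(r_S,d)\Big|\le\frac14\int\pi_S\Gamma(d)+Cw_S\int_S\big(r_S^2m_S+(Ld)^2/m_S\big).$$

Let $\mathcal E_i=\sum_{|S|=i}\int\pi_S\Gamma(r_S)$ for $i\ge0$, and $\mathcal E_i=1$ for $i<0$. By (3.3) and (3.4),

$$X_n\le2\sup_N\sum_{i=0}^N(\mathcal E_{i-n}-\mathcal E_i)+C\le2n+C.$$

For a child $S$ of $P$ we have $d_{S,n}=d_{S,1}+d_{P,n-1}$. So (3.1) yields

$$Y_n\le2Y_1+2C_0X_{n-1}+\tfrac12Y_{n-1},$$

and hence $Y_n\lesssim n$. Similarly, Theorem 2.1(iii) with a cutoff yields $Z_n\lesssim Z_1+Z_{n-1}+Y_{n-1}$.

*Step 4: averaging over $n$ generations.* Put $\varrho_i=\sum_{|S|=i}\pi_Sr_S$. Since $m_S\to\infty$ uniformly with the depth, (3.3) shows that $\varrho_i\to0$ in $L_2$. For $N\ge n$, telescoping gives

$$u=\frac1n\sum_{|P|\le N}\pi_Pd_{P,n}+\varrho,\qquad\varrho=\frac1n\sum_{i=N-n+1}^N\varrho_i.$$

For a child $S$ of such a $P$, let $c_S$ be the mean of $d_{P,n}$ on $S$ with respect to $m_S$. Put

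$$x_S=c_S/n,\qquad \psi_S=\pi_S(d_{P,n}-c_S),\qquad e=\frac1n\sum_S\psi_S.$$

Theorem 2.1(iii) gives $\sum x_S^2\omega_S\lesssim Z_n+Y_n$. Lemma 3.1(a) and Theorem 2.1(iv) give

$$\sum_{S\text{ child of }P}\|\psi_S\|_S^2\lesssim w_P\int_{RP}\big(\Gamma(d_{P,n})+(Ld_{P,n})^2/m_P\big).$$

By (3.2) and (3.4), $E(e)\lesssim(Y_n+1)/n^2\lesssim1/n$. □

## 4 A Gaussian inequality for planar graphs

Let $\gamma_1,\dots,\gamma_r$ be independent standard Gaussian variables.

We use the following theorem of Culiuc and Treil [5, Theorem 1.1]. Let $W$ be a measure with values in the positive semidefinite $2\times2$ matrices, on a space with an atomic filtration. Suppose that matrices $\tilde A_I\succeq0$ satisfy $\sum_{I\subset I_0}W(I)\tilde A_IW(I)\preceq W(I_0)$ for every atom $I_0$. Then every vector field $Y$ satisfies

$$\sum_I\Big|\tilde A_I^{1/2}\int_IdW\,Y\Big|^2\lesssim\|Y\|_{L_2(W)}^2.\tag{4.1}$$

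**Lemma 4.1** *Let $(\mathcal X,\nu)$ be a σ-finite measure space with maps $x,\tau:\mathcal X\to\mathbb R^2$, such that $x$ carries $\tau\tau^T\nu$ to $\mathcal A\,dx$. Let $\phi_1,\dots,\phi_r$ be functionals with densities in $C_c^\infty$ that are bounded with respect to $E^{1/2}$. Suppose that a random function $\zeta$ on $\mathcal X$ satisfies $\int(\mathbb E|\zeta|)^2d\nu\le1$ and*

$$\phi_\gamma(\psi):=\sum_j\gamma_j\phi_j(\psi)=\int\zeta\,\tau^T\nabla\psi(x)\,d\nu\qquad(\psi\in C_c^\infty).$$

*Then $\sum_j\phi_j(u_j)\lesssim\big(\sum_jE(u_j)\big)^{1/2}$ for all $u_j\in C_c^\infty$.*

*Proof* We first show that every tree of tiles satisfies

$$\sum_S\sum_j\phi_j(\pi_S)^2/\omega_S\lesssim1.\tag{4.2}$$

Truncate the tree at a finite depth, and discard the tiles with $\pi_S\equiv0$. For each leaf $Q$ take a copy of $\mathcal X$ with the measure $\pi_Q\nu$, and work on the disjoint union of these copies. Identify $S$ with the union of the copies below it. This gives an atomic filtration.

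Let $W$ have density $\tau\tau^T$, so that $W(S)=\int\pi_S\mathcal A$. Write $\langle Y\rangle_S=W(S)^{-1}\int_SdW\,Y$. This is the best constant approximation to $Y$ in $L_2(S,W)$.

Let $\xi_S=\nabla\log\pi_S$ on the atom $S$, and $\xi_S=0$ elsewhere. Since $\mathcal A$ is divergence free, $\langle\xi_S\rangle_S=0$. We claim that, for $k\ge0$,

$$\sum_{S^k=T}\|\xi_T-\langle\xi_T\rangle_S\|_{L_2(S,W)}^2\lesssim\rho^{2k}\omega_T.\tag{4.3}$$

Indeed, $\xi_T=6\sum_j\nabla\vartheta_{T^j}/\vartheta_{T^j}$. Compare the $j$th term with its value at a maximum point of $\vartheta_{T^j}$ on $S$. In the coordinates of $T$, the difference is $O(\rho^{k+j}\vartheta_{T^j}^{-2})$. Since $\sum_j\rho^j\pi_T\vartheta_{T^j}^{-4}\le w_T$, the claim follows.

Fix numbers $a_S\ge0$ with $\sum a_S^2\omega_S=1$. From the root downward we define

$$y_S=a_S\chi_S\operatorname{sign}\phi_\gamma(\pi_S),\qquad\Xi=\sum_Sy_S\xi_S,$$

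with $\chi_S\in\{0,1\}$ chosen as follows. The random vector $\beta_S=\langle\Xi\rangle_S$ depends only on the strict ancestors of $S$. Let $\chi_S=1$ exactly when

$$|z^T\beta_S|\le2\,\big(\mathbb E|z^T\beta_S|^2\big)^{1/2}\quad\text{for all }z\in\mathbb R^2.$$

Chebyshev's inequality in dimension two gives $\mathbb P(\chi_S=1)\ge\frac12$. At the root, $\beta=0$ and so $\chi=1$.

On a given branch, let $S$ be the last tile with $\chi_S=1$. There

$$\Xi=\beta_S+\sum_{k\ge0}y_{S^k}\big(\xi_{S^k}-\langle\xi_{S^k}\rangle_S\big).$$

Hence $|\tau^T\Xi|\le2D_1+D_2$ for the *nonrandom* functions

$$D_1=\max_S\big(\mathbb E|\tau^T\beta_S|^2\big)^{1/2},\qquad D_2=\max_S\sum_ka_{S^k}\big|\tau^T(\xi_{S^k}-\langle\xi_{S^k}\rangle_S)\big|,$$

where the maxima run over the branch.

The Cauchy–Schwarz inequality with weights $\rho^k$, together with (4.3), gives $\int D_2^2\lesssim1$. Expanding the square and using $\langle\xi_S\rangle_S=0$ and (4.3) gives $\|\Xi\|_{L_2(W)}\lesssim1$ for every outcome.

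Partition the space into sets $F_S\subset S$ on which $S$ attains $D_1$. Apply (4.1) to $\Xi$ with $\tilde A_S=W(S)^{-1}W(F_S)W(S)^{-1}$, and take expectations. This gives $\int D_1^2\lesssim1$. Therefore

$$\sum_Sa_S\,\mathbb E\big(\chi_S|\phi_\gamma(\pi_S)|\big)=\mathbb E\int\zeta\,\tau^T\Xi\le\int(2D_1+D_2)\,\mathbb E|\zeta|\lesssim1.$$

A centred Gaussian variable has absolute integral at least a fixed multiple of its standard deviation on any event of probability at least $\frac12$. Optimizing over $(a_S)$ proves (4.2).

Let $\mathcal N<\infty$ be the best constant in the asserted inequality. Given the $u_j$, take a root tile of so high a level that Theorem 3.1 applies to all of them. That theorem and (4.2) give

$$\mathcal N\le C\sqrt{C(n)}+C\mathcal N/\sqrt n.$$

A sufficiently large absolute $n$ completes the proof. □

The *tension space* of a directed graph consists of the vectors of potential differences along its arcs.

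**Theorem 4.1** (Gaussian Inequality) *There is an absolute constant $K_0\ge1$ with the following property. Let $\mathcal V$ be the tension space or the circulation space of a finite planar directed graph, and let $s_e\ge0$ for each arc $e$. For a linear functional $\phi$ on $\mathcal V$ put*

$$\|\phi\|_*=\max\{\phi(z):z\in\mathcal V,\ |z_e|\le s_e\text{ for all }e\}.$$

*If $z^1,\dots,z^r\in\mathcal V$ satisfy $\sum_j(z^j_e)^2\le s_e^2$ for all $e$, then, for all $\phi_1,\dots,\phi_r$,*

$$\sum_j\phi_j(z^j)\le K_0\,\mathbb E\Big\|\sum_j\gamma_j\phi_j\Big\|_*.$$

*Proof* Circulations of a planar graph are tensions of its dual, so we consider tensions only. By continuity we may assume that all $s_e>0$. By linear programming duality, $\sum\gamma_j\phi_j$ is represented on $\mathcal V$ by a vector $v=v(\gamma)$, chosen measurably, with

$$\sum_es_e|v_e|=\Big\|\sum_j\gamma_j\phi_j\Big\|_*.$$

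Let $b$ be the expectation of this quantity.

Discard loops, and enlarge the underlying simple graph to a triangulation. Fix $\delta>0$. Give each old arc the conductance $c_e=\mathbb E|v_e|/s_e+\delta$. Give each new edge the conductance $\delta$ and the value $v_e=0$. For any fixed extensions of the potentials of the $z^j$,

$$\sum_e(\mathbb E|v_e|)^2/c_e\le b,\qquad\sum_j\sum_ec_e(z^j_e)^2\le b+O(\delta).\tag{4.4}$$

By Tutte's theorem with positive weights [17], [16, Sect. 12.2], the graph has a straight-line embedding in which $\sum_{e=\{i,k\}}c_e(x_k-x_i)=0$ at every inner vertex $x_i$. Parallel arcs share a segment. At each of the three outer vertices, attach a ray in the direction opposite to this sum. The three rays are disjoint and lie outside the triangle.

Let $\tau$ be the unit tangent. Let $\nu$ be arclength multiplied by $c_e|e|$ on an edge of length $|e|$, and by the magnitude of the unbalanced sum on a ray. The equilibrium conditions say that $\tau\tau^T\nu$ is divergence free. Put $\zeta=v_e/(c_e|e|)$ on the edges and $\zeta=0$ on the rays. Then $\int(\mathbb E|\zeta|)^2d\nu\le b$, and $\int\zeta\tau^T\nabla\psi\,d\nu$ is the value of $\sum\gamma_j\phi_j$ at the tension of $\psi$.

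The drawing has no crossings. Hence the potentials of the $z^j$ extend to functions $u_j\in C_c^\infty(\mathbb R^2)$ with

$$\sum_j\int(\tau^T\nabla u_j)^2d\nu\le b+O(\delta).$$

To obtain them, use (4.4), interpolate almost linearly on the edges, and let the functions decay slowly along the rays.

Now average the network over small translations with a smooth density. Add two copies of the plane, each with a small multiple of Lebesgue measure, with $\tau=e_1$ and $\tau=e_2$ respectively, and with $\zeta=0$. The resulting field $\mathcal A$ is smooth, bounded, uniformly positive definite, symmetric and divergence free. It therefore comes from a function $\Phi$ as in Section 2.

The averaged functionals are divergences of smooth compactly supported fields, so Lemma 4.1 applies after rescaling $\zeta$. Removing the regularization and letting $\delta\to0$ gives $\sum_j\phi_j(z^j)\lesssim\sqrt b\,\sqrt b$. □

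**Corollary 4.1** *In the transportation cost space of any finite planar graph with positive edge lengths,*

$$\Big(\sum_j\|\phi_j\|^2\Big)^{1/2}\le K_0\,\mathbb E\Big\|\sum_j\gamma_j\phi_j\Big\|.$$

*The transportation cost space of $\mathbb R^2$ also has cotype 2.*

*Proof* The transportation norm is $\|\cdot\|_*$ for the tension space, with $s_e$ the length of $e$. Take $z^j$ to be $a_j$ times a norming tension of $\phi_j$, and optimize over $\sum a_j^2=1$.

For the plane, finitely supported measures are dense, and every finite subset of $(\mathbb R^2,\|\cdot\|_1)$ lies isometrically in a weighted grid. □

## 5 Regularized duality on planar networks

We return to $(QP)$ and denote its feasible set by $F$. We say that $x_0$ is a *Slater point of margin* $\sigma\in(0,1]$ if $Hx_0=d$ and

$$g_i(x_0)\le\sigma\inf_{Hx=d}g_i(x)<0\qquad(i=1,\dots,m).$$

For capacity constraints $(x_e-l_e)(x_e-u_e)\le0$ with $l_e<u_e$, it suffices that

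$$4(x_{0,e}-l_e)(u_e-x_{0,e})\ge\sigma(u_e-l_e)^2.$$

**Theorem 5.1** (Duality Theorem) *There is an absolute constant $K$ with the following property. Suppose that:*

- *$\ker H$ is the circulation space or the tension space of a planar directed graph;*
- *each $B_i$ is diagonal and positive semidefinite;*
- *$F$ is bounded and has a Slater point $x_0$ of margin $\sigma$.*

*Then, for every quadratic function $f$,*

$$0\le v(QP)-v(DP)\le\frac K{\sigma^2}\Big(\max_Ff-\min_Ff\Big).$$

*If $A$ is negative semidefinite on $\ker H$, then also*

$$f(x_0)-v(DP)\le\frac K{\sigma^2}\big(f(x_0)-v(QP)\big).$$

*Proof* Scale each $g_i$ to have infimum $-1$ on $\{Hx=d\}$. For $y\in\ker H$,

$$g_i(x_0+y)=(y-y_i)^TB_i(y-y_i)-1,\qquad\text{where } y_i\in\ker H,\quad y_i^TB_iy_i\le1-\sigma.$$

Put $\mathcal K=\{y\in\ker H:y^TB_iy\le1\text{ for all }i\}$. Then

$$x_0+\tfrac\sigma2\mathcal K\subset F,\qquad y^TB_iy\le2g_i(x_0+y)+4.\tag{5.1}$$

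In particular, $\mathcal K$ is compact. Write $f(x_0+y)-f(x_0)=y^TAy+c^Ty$, and put

$$P=\max_{\mathcal K}|y^TAy|,\qquad P'=\max_{\mathcal K}c^Ty.$$

Let $\Delta$ be the maximum of $|\operatorname{tr}AX|$ over $X\succeq0$ with range in $\ker H$ and $\operatorname{tr}B_iX\le1$ for all $i$. By semidefinite duality there are convex combinations $B^\pm$ of the $B_i$ with $\pm A\preceq\Delta B^\pm$ on $\ker H$. We claim that

$$\Delta\le20K_0^3P.\tag{5.2}$$

Let $X=\sum_jz^j(z^j)^T$ attain $\Delta$. Put $s_e^2=X_{ee}$ and $\xi=\sum\gamma_jz^j$. Consider the random vectors $U=U(\gamma)\in\ker H$ with $|U_e|\le K_0s_e$ for all $e$. The tuples $(\mathbb E\gamma_jU)_j$ form a compact convex set with support function $K_0\mathbb E\|\sum\gamma_j\phi_j\|_*$. By Theorem 4.1, some such $U$ has $\mathbb E\gamma_jU=z^j$ for all $j$. We may take $U$ odd in $\gamma$.

Let $\gamma'$ be an independent copy of $\gamma$, let $\theta^2=1/(10K_0)$, and put

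$$\eta=\theta^{-1}\,\mathbb E_{\gamma'}U\big(\theta\gamma+\sqrt{1-\theta^2}\,\gamma'\big).$$

The Hermite expansion of $U$ gives $\mathbb E(\eta_e-\xi_e)^2\le s_e^2/100$. Also $\eta_e^2\le10K_0^3s_e^2$. Because the $B_i$ are diagonal, $\eta\in(10K_0^3)^{1/2}\mathcal K$.

For the seminorm $|y|^2=\frac12y^T(B^++B^-)y$ we have $\mathbb E|\xi|^2\le1$ and $\mathbb E|\eta-\xi|^2\le1/100$. Moreover $|y^TAz|\le2\Delta|y||z|$ on $\ker H$. Thus

$$|\mathbb E\,\xi^TA\xi-\mathbb E\,\eta^TA\eta|\le0.42\,\Delta,$$

which proves (5.2).

By convex duality, some convex combination $B'$ of the $B_i$ satisfies

$$|c^Ty|\le P'(y^TB'y)^{1/2}\le P'\big(1+y^TB'y/4\big)\qquad(y\in\ker H).$$

Combine this with $A\succeq-\Delta B^-$ and (5.1). We obtain $\lambda\ge0$ such that

$$f(x)+\sum_i\lambda_ig_i(x)\ge f(x_0)-4\Delta-2P'\qquad\text{whenever }Hx=d.$$

Hence $f(x_0)-v(DP)\le80K_0^3P+2P'$.

Finally, evaluate $f$ at $x_0$ and at $x_0\pm\frac\sigma2y$ for $y\in\mathcal K$. This gives

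$$\max_Ff-\min_Ff\ge\max(\sigma^2P/4,\ \sigma P').$$

In the concave case the same points give

$$f(x_0)-v(QP)\ge\max(\sigma^2P/4,\ \sigma P'/2).$$

Since $v(DP)\le v(QP)\le f(x_0)$, both assertions follow. □
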